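\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{teiri}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\cal F}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\QED}{\begin{flushright}(Q. E. D.)\end{flushright}}

\title{The Hannan-Quinn Proposition for Adaptive Regression:\\
An Exact Test for Strong Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
We study variable selection by information criteria $H+(k/2)d_n$ when the regressors may depend
arbitrarily on the past. The setting contains linear regression, auto regression, and classification.
Suppose that $p$ of the $m$ variables are relevant, $1\le p<m$, and that the eigenvalues of the
information matrix lie between constant multiples of $n/\kappa_n$ and $n$.
Under moment and growth conditions, we prove that the criterion is strongly consistent for all such
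designs if and only if
$$\sum_n n^{-1}\kappa_n^{p/2}d_n^{(p+1)/2}e^{-d_n/2}<\infty\ .$$
The minimum rate is therefore $2\log\log n+p\log\kappa_n$. The three classical problems share the
Hannan-Quinn rate because their $\kappa_n$ is bounded, whereas even BIC can fail when $p=2$ and
$\kappa_n=\sqrt n$. A second exact test decides consistency at almost every value of the coefficients.
In that sense, BIC is the smallest penalty $c\log n$ that works for all $m$ and all the designs considered.

\section*{Keywords}
Hannan-Quinn, BIC, adaptive design, integral test, self-normalized martingale, strong consistency.

\section{Introduction}

An information criterion selects the model $g$ that minimizes
\begin{equation}\label{ic}
H(g)+\frac{k(g)}{2}d_n\ ,
\end{equation}
where $-H(g)$ is the maximized log likelihood of $n$ examples and $k(g)$ counts the parameters.
BIC takes $d_n=\log n$. The criterion is strongly consistent if, with probability one, it is wrong for
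only finitely many $n$. How small may $d_n$ be?

The answer $2\log\log n$ was given by Hannan-Quinn (1979) for auto regression (AR), by Suzuki (2006) for
classification, and by Suzuki (2010) for linear regression (LR). The last paper leaves two problems:
\begin{enumerate}
\item to find a condition for strong consistency that covers all of these cases; and
\item to explain why they have the same critical rate.
\end{enumerate}
In all three cases, the mean of a response is determined by regressors that are known before the response is
observed. We call any such model an adaptive regression. The class also contains sequential experiments
and feedback control, where the information matrix need not stabilize.

When the normalized information matrix is stable, penalties of iterated logarithm type are known to suffice
in great generality (Nishii, 1988; Sin-White, 1996). Nielsen (2006) treats some nonstationary auto regressions.
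For arbitrary adaptive regressors, Lai-Wei (1982) bound the overfit of least squares by the order of the
logarithm of the largest eigenvalue. This leads to the sufficient condition $d_n/\log n\to\infty$ for designs of
polynomial growth (P\"otscher, 1989). Wei (1992) uses a log-determinant penalty.
Laws of the iterated logarithm involving the condition number were proved by de la Pe\~na-Klass-Lai (2009)
and by Whitehouse-Wu-Ramdas (2023), whose bound is tight up to constant factors and is the closest earlier result.
Lower bounds of logarithmic order in adaptive estimation appear in Khamaru et al.\ (2021) and Lattimore (2023).
These results do not determine the minimum penalty.

This paper gives a necessary and sufficient condition. Suppose that $p$ of the $m$ variables are relevant,
$1\le p<m$, and that the eigenvalues of the information matrix are of order between $n/\kappa_n$ and $n$.
Then (\ref{ic}) is strongly consistent for all such designs exactly when
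\begin{equation}\label{main}
\sum_{n=1}^\infty \frac1n\,\kappa_n^{p/2}\,d_n^{(p+1)/2}\,e^{-d_n/2}<\infty
\end{equation}
(Theorem 1). This is a test of the Kolmogorov-Erd\H{o}s type (Erd\H{o}s, 1942), and it is the same for
normal, categorical, and Poisson responses. We also find the exact test for almost every parameter value
(Theorem 2), and a consistent criterion that does not use $\kappa_n$ (Theorem 3).

The proof explains the series. For each doubling of the sample size, a design can distinguish about
$\kappa_n^{p/2}d_n^{(p+1)/2}$ false parameter values at the critical distance from the truth, and each of them
wins with probability about $e^{-d_n/2}$. There are about $\log n$ doublings. When $\kappa_n$ is bounded,
only this last count matters to first order, and it gives $2\log\log n$.

We use three known ideas. The first is the method of mixtures (Robbins-Siegmund, 1970). The second is to prove
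almost-everywhere statements by drawing the parameter from a prior (Sternby, 1977). The third is that least squares is
misled by regressors chosen from its own errors (Lai-Robbins, 1982; Lai-Wei, 1982; see also Chen et al., 2026).
The main new step is a design that uses this feedback to attain the mixture bound, within a constant factor in
probability and at all scales, while maintaining the prescribed information.

Section 2 states the model. Section 3 bounds the overfit from above, and Section 4 constructs a design that
attains the bound. Section 5 proves the theorems, and Section 6 lists remaining problems.

We write $|\cdot|$ for the Euclidean and operator norms, $\|v\|_V^2:=v^TVv$, and
$\cond V:=\lambda_{\max}(V)/\lambda_{\min}(V)$. The letter $C$ denotes a finite constant that may change from line
to line. In almost sure statements it may depend on the sample path. Ville's inequality states that
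$P(\sup_nM_n\ge x)\le1/x$ for a nonnegative martingale with $M_0=1$.

\section{Adaptive Regression}

Let $\psi:\R^\ell\to\R$ be the cumulant generating function of a probability distribution. We assume that its Hessian
is positive definite and satisfies
\begin{equation}\label{sc}
\psi''(u+v)\le e^{C|v|}\psi''(u)\qquad(u,v\in\R^\ell)\ .
\end{equation}
This holds for the normal and Poisson families. It also holds for the multinomial logistic family,
because tilting by $v$ multiplies each probability by at most $e^{2|v|}$.

Given a filtration $\{\F_t\}$, we observe $\F_{t-1}$-measurable $\ell\times m$ matrices $X_t$ and
$\F_t$-measurable responses $y_t\in\R^\ell$. For $\pi\subseteq\{1,\cdots,m\}$, put
$$L_n(\theta):=\sum_{t=1}^n\{y_t^TX_t\theta-\psi(X_t\theta)\}\ ,\qquad
H_n(\pi):=-\sup\{L_n(\theta):\theta_i=0\mbox{ for }i\notin\pi\}\ .$$
The criterion minimizes $H_n(\pi)+|\pi|d_n/2$. The true parameter is $\alpha\in\R^m$, its support is $\pi_*$,
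and $p:=|\pi_*|$. The errors, score, and information matrix are
$$\epsilon_t:=y_t-\psi'(X_t\alpha)\ ,\quad Z_n:=\sum_{t=1}^nX_t^T\epsilon_t\ ,\quad
V_n:=\sum_{t=1}^nX_t^T\psi''(X_t\alpha)X_t\ .$$
We denote the restrictions to $\pi$ by $Z_n(\pi),V_n(\pi)$, and put
$Q_n(\pi):=Z_n(\pi)^TV_n(\pi)^{-1}Z_n(\pi)$. Note that $0\le Q_n(\pi)\le Q_n:=Z_n^TV_n^{-1}Z_n$.

Fix $0<a\le1$ and a nondecreasing sequence $\{\kappa_n\}$ such that $\kappa_1=1$ and $\kappa_n/n^{1-a}$ is
nonincreasing. For $\mu_n:=n/\kappa_n$, we have
\begin{equation}\label{mu}
n^a\le\mu_n\le n\ ,\qquad 0\le\mu_{n+1}-\mu_n\le1\ ,\qquad \mu_s\le(s/n)^a\mu_n\quad(s\le n)\ .
\end{equation}
We call the process {\it $\kappa$-regular} if
\begin{enumerate}
\item $E[\epsilon_t|\F_{t-1}]=0$ and $E[\epsilon_t\epsilon_t^T|\F_{t-1}]=\psi''(X_t\alpha)$;
\item $\sup_tE[|X_t|^{12/a}+|\epsilon_t|^{12/a}]<\infty$; and
\item with probability one, $\lambda_{\max}(V_n)=O(n)$ and $\liminf\lambda_{\min}(V_n)/\mu_n>0$.
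\end{enumerate}
The responses need not belong to the exponential family of $\psi$.

LR and least squares AR correspond to $\psi(u)=u^2/2$, with independent identically distributed (i.i.d.) regressors
and with $X_t=(y_{t-1},\cdots,y_{t-m})$, respectively. Classification and Markov order estimation with positive
conditional probabilities correspond to the multinomial logistic family. In the stationary ergodic versions of these
problems with nondegenerate regressors, $V_n/n$ has a positive definite limit. Under the moment condition they are thus
$\kappa$-regular with $\kappa_n\equiv1$.

A {\it sampling rule} chooses $X_t$ as a function of the past responses, and possibly of external randomness whose law does not
depend on $\alpha$. Under a sampling rule, we always suppose that $y_t$ is drawn from the exponential family with
natural parameter $X_t\alpha$. We call a rule {\it $\kappa$-bounded} if, on every path and with nonrandom $C$,
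we have $|X_t|\le C$ for all $t$ and $\lambda_{\min}(\sum_{t\le n}X_t^TX_t)\ge\mu_n/C$ for all $n\ge m$.
Such a rule gives a $\kappa$-regular process for every $\alpha$.

A {\it penalty} is a nondecreasing sequence with $q_n\ge1$ and $q_n=O(\log n)$. For an integer $\nu\ge1$, put
$$\omega_\nu(n,x):=\kappa_n^{(\nu-1)/2}x^{\nu/2}e^{-x/2}\ ,\qquad
J_\nu(q):=\sum_{n=1}^\infty\frac{\omega_\nu(n,q_n)}{n}\ .$$
The series (\ref{main}) is $J_{p+1}(d)$. Since $\omega_\nu(n',q_{n'})\le C\omega_\nu(n,q_n)$ for $n\le n'\le2n$,
\begin{equation}\label{dyadic}
J_\nu(q)<\infty\iff\sum_j\omega_\nu(2^j,q_{2^j})<\infty\ ,
\end{equation}
and in this case $\omega_\nu(n,q_n)\to0$ and $q_n\to\infty$. Convergence is also unaffected if we replace
$q_n$ by $q_{mn}+1$.

\section{Upper Bounds on the Overfit}

\subsection{Mixture martingales}

\begin{prop}\label{mix}\rm
Let $M_n(u)$, $u\in\R^\nu$, be jointly measurable nonnegative martingales with $M_0(u)=1$. Let $Y_n\in\R^\nu$ and
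symmetric $W_n\in\R^{\nu\times\nu}$ be random, not necessarily adapted. Consider the event that, for some
$C$ and all large $n$, the eigenvalues of $W_n$ lie in $[\mu_n/C,Cn]$ and
\begin{equation}\label{dom}
M_n(u)\ge C^{-1}\exp(u^TY_n-\|u\|_{W_n}^2/2)\quad\mbox{whenever }\|u\|_{W_n}\le\log n\ .
\end{equation}
Each of the following holds almost surely on this event.
\begin{enumerate}
\item If $q$ is a penalty with $J_\nu(q)<\infty$, then $Y_n^TW_n^{-1}Y_n-q_n\to-\infty$.
\item If $c>1$, then $Y_n^TW_n^{-1}Y_n\le c\{2\log\log n+(\nu-1)\log\cond W_n\}$ for large $n$.
\end{enumerate}
\end{prop}
Proof: By taking a countable union, we may fix an integer $G$ such that the eigenvalues eventually lie in
$[\mu_n/G,Gn]$. Assign to each large $n$ the pair $(j,i)$ defined by
$$2^j\le\lambda_{\max}(W_n)/G<2^{j+1}\ ,\qquad 2^i\le\cond W_n<2^{i+1}\ .$$
Then $2^j\le n$ and $j\to\infty$. Since $\mu_n\ge\mu_{2^j}$, only pairs with $1\le2^i\le2G^2\kappa_{2^j}$ occur,
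and only $i=0$ occurs if $\nu=1$. We restrict attention to these pairs.
With $\lambda_{ji}:=G2^{j-i-1}$, we have $\lambda_{ji}\le\lambda_{\min}(W_n)\le4\lambda_{ji}$.

Suppose that numbers $1\le x_{ji}=O(j)$ satisfy $\sum\omega_{ji}<\infty$, where
$$\omega_{ji}:=2^{i(\nu-1)/2}x_{ji}^{\nu/2}e^{-x_{ji}/2}\ .$$
We claim that $Y_n^TW_n^{-1}Y_n<x_{ji}$ for large $n$. Let $M_n^{ji}$ be the average of $M_n(u)$ over the ball
$|u|\le2(x_{ji}/\lambda_{ji})^{1/2}$. Ville's inequality and the Borel-Cantelli lemma give, almost surely,
\begin{equation}\label{bc}
\max_i\ \omega_{ji}\sup_nM_n^{ji}\to0\qquad(j\to\infty)\ .
\end{equation}

Suppose $Y_n^TW_n^{-1}Y_n\ge x:=x_{ji}$. Choose $0<\tau\le1$ so that $u_0:=\tau W_n^{-1}Y_n$ has
$\|u_0\|^2_{W_n}=x$, and consider the half ellipsoid
$$\{u_0+v:\ \|v\|_{W_n}\le1,\ v^TY_n\ge0\}\ .$$
Its points satisfy $\|u\|_{W_n}\le2\sqrt x$. Hence it lies in the ball, and (\ref{dom}) applies to it for large $n$.
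On it,
$$u^TY_n-\frac12\|u\|_{W_n}^2=\frac x\tau-\frac x2+(1-\tau)v^TY_n-\frac12\|v\|_{W_n}^2\ge\frac{x-1}2\ .$$
Because $\det W_n\le C\lambda_{ji}^\nu2^{i(\nu-1)}$, it occupies a fraction at least
$C^{-1}x^{-\nu/2}2^{-i(\nu-1)/2}$ of the ball. Thus $\omega_{ji}M_n^{ji}\ge1/C$, which contradicts (\ref{bc})
for large $n$. This proves the claim.

For statement 1, take $x_{ji}=\max(1,q_{2^j}-K)$ with an arbitrary integer $K$. The sum over $i$ is geometric
or has one term, so $\sum_i\omega_{ji}\le C\omega_\nu(2^j,q_{2^j})$, and (\ref{dyadic}) applies. Finally,
$q_{2^j}\le q_n$. For statement 2, take $x_{ji}=c'\{2\log j+(\nu-1)i\log2\}$ with $1<c'<c$ and $j\ge2$.
\QED

\begin{prop}\label{score}\rm
For a $\kappa$-regular process, each of the following holds with probability one.
\begin{enumerate}
\item If $q$ is a penalty with $J_{|\pi|}(q)<\infty$, then $Q_n(\pi)-q_n\to-\infty$.
\item If $c>1$, then $Q_n\le c\{2\log\log n+(m-1)\log\cond V_n\}$ for large $n$. In particular, $Q_n=O(\log n)$.
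\end{enumerate}
\end{prop}
Proof: Let $\zeta_t:=X_t^T\epsilon_t$, and let $\zeta_t'$ be $\zeta_t1\{|\zeta_t|\le t^{a/4}\}$ minus its conditional
mean. The moments of $\zeta_t$ of order $6/a$ are bounded, so $E|\zeta_t-\zeta'_t|\le Ct^{-3/2+a/4}$.
Hence $\sum|\zeta_t-\zeta_t'|<\infty$ almost surely. Define the martingales
$$M_n(u):=\prod_{t=1}^n\frac{\exp(u^T\zeta_t')}{E[\exp(u^T\zeta_t')|\F_{t-1}]}\ .$$
The conditional covariance of $\zeta'_t$ is at most $V_t-V_{t-1}$. From $e^x\le1+x+x^2e^{|x|}/2$, we get
$$\log M_n(u)\ge u^TZ_n-C|u|-\frac12\|u\|_{V_n}^2\exp(2|u|n^{a/4})\ .$$
If $\|u\|_{V_n}\le\log n$, then $|u|\le Cn^{-a/2}\log n$, and the right side is
$u^TZ_n-\|u\|^2_{V_n}/2-o(1)$ uniformly. Restrict $u$ to the coordinates in $\pi$ and apply Proposition \ref{mix}.
\QED

\subsection{Quadratic approximation of the likelihood}

Let ${\cal E}_n:=\{v\in\R^m:\|v\|_{V_n}\le n^{a/20}\}$.

\begin{prop}\label{quad}\rm
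For a $\kappa$-regular process, with probability one as $n\to\infty$,
\begin{align}
L_n(\alpha+v)-L_n(\alpha)&=v^TZ_n-\|v\|^2_{V_n}/2+o(1)&&\mbox{uniformly on }{\cal E}_n\ ,\label{in}\\
L_n(\alpha+v)-L_n(\alpha)&\le-n^{a/10}/4&&\mbox{outside }{\cal E}_n\ .\label{out}
\end{align}
Consequently, if $d_n=O(\log n)$, every $\pi\not\supseteq\pi_*$ eventually loses to $\pi_*$, and for $\pi\supseteq\pi_*$,
\begin{equation}\label{lr}
2\{H_n(\pi_*)-H_n(\pi)\}=Q_n(\pi)-Q_n(\pi_*)+o(1)\ .
\end{equation}
\end{prop}
Proof: By the Borel-Cantelli lemma, $\max_{t\le n}|X_t|\le n^{a/4}$ for large $n$. For $v\in{\cal E}_n$ we have
$|v|\le Cn^{a/20-a/2}$, so $|X_tv|\le Cn^{-a/5}$. By (\ref{sc}) and Taylor's formula, the error in (\ref{in}) is
$O(n^{-a/5}n^{a/10})$. Since $|v^TZ_n|\le\|v\|_{V_n}Q_n^{1/2}$ and $Q_n=O(\log n)$, the inequality in (\ref{out}) holds on the
boundary of ${\cal E}_n$. Concavity extends it to the exterior.

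A model $\pi\not\supseteq\pi_*$ is at a positive distance from $\alpha$, so (\ref{out}) eventually applies to all of it.
For $\pi\supseteq\pi_*$, the maximum of the quadratic in (\ref{in}) over the model is $Q_n(\pi)/2$, and it is attained in
${\cal E}_n$. This gives (\ref{lr}).
\QED

In LR and AR with an unknown constant error variance, one uses $H_n(\pi)=(n/2)\log S_n(\pi)$, where $S_n(\pi)$ is the
residual sum of squares. We may scale the variance to one. The martingale strong law gives
$\sum_{t\le n}\epsilon_t^2=n+o(n^{3/4})$. For $\pi\supseteq\pi_*$ we have $S_n(\pi)=\sum_{t\le n}\epsilon_t^2-Q_n(\pi)$, so
(\ref{lr}) remains true. For the other $\pi$, (\ref{out}) gives $S_n(\pi)\ge S_n(\pi_*)+n^{a/10}/2$, so they still lose.
The theorems below therefore hold for this form of the criterion too.

\section{A Design that Attains the Bound}

Let $r\ge0$. In this section, $(\xi_s,\eta_s)\in\R^r\times\R$ are i.i.d.\ and generate the filtration.
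Their coordinates are independent, with mean zero, variance one, and finite exponential moments.
In round $s$ we choose, from the past, $z_s\in\R^r$ with $|z_s|\le1$ and $h_s\in\{0,1\}$.
One may think of $z_s$ as the doses of an ineffective treatment in $r$ groups, and of $h_s=1$ as a direct measurement
of its effect. With bars denoting averages over the first $s$ rounds, put
$$N_s:=\sum_{t\le s}\{(z_t-\bar z_s)^T\xi_t+h_t\eta_t\}\ ,\qquad I_s:=\sum_{t\le s}\{|z_t-\bar z_s|^2+h_t\}\le2s\ ,$$
$$\beta_s:=N_s/I_s\ ,\qquad T_s:=N_s^2/I_s\ ,\qquad U_s:=s|\bar\xi_s|^2\ .$$
Here $\beta_s$ is the estimated effect, and $T_s$ is the gain in fit from including it. We write $\Delta$ for the
increment in round $s$. With $w_s:=z_s-\bar z_{s-1}$ and $\rho_s:=(s-1)/s$, the updating formulas for sample covariances give
\begin{equation}\label{upd}
\Delta N_s=\rho_sw_s^T(\xi_s-\bar\xi_{s-1})+h_s\eta_s\ ,\qquad\Delta I_s=\rho_s|w_s|^2+h_s\le5\ .
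\end{equation}

\subsection{An identity under feedback}

We will choose the dose at which the fitted value of $\xi_s$ is zero:
\begin{equation}\label{dose}
z_s=\bar z_{s-1}-\bar\xi_{s-1}/\beta_{s-1}\ .
\end{equation}

\begin{prop}\label{id}\rm
Suppose that $\beta_{s-1}\ne0$ and that (\ref{dose}) holds. Put $D_s:=\rho_sw_s^T\xi_s+h_s(\eta_s-\beta_{s-1})$.
Then $\Delta\beta_s=D_s/I_s$ and
$$\Delta(T_s+U_s)=\frac{|\xi_s|^2}{s}+\frac{D_s^2}{I_s}+h_s(2\beta_{s-1}\eta_s-\beta_{s-1}^2)\ .$$
\end{prop}
Proof: Write $\beta=\beta_{s-1}$ and $\bar\xi=\bar\xi_{s-1}$, so that $\beta w_s=-\bar\xi$. By (\ref{upd}),
$N_s-\beta I_s=\Delta N_s-\beta\Delta I_s=D_s$, which is the first assertion. Since
$T_s=2\beta N_s-\beta^2I_s+D_s^2/I_s$ and $T_{s-1}=2\beta N_{s-1}-\beta^2I_{s-1}$, we have
$$\Delta T_s=\rho_s(|\bar\xi|^2-2\bar\xi^T\xi_s)+h_s(2\beta\eta_s-\beta^2)+D_s^2/I_s\ .$$
Expanding $U_s=|(s-1)\bar\xi+\xi_s|^2/s$ gives
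$\Delta U_s=-\rho_s(|\bar\xi|^2-2\bar\xi^T\xi_s)+|\xi_s|^2/s$.
\QED

The first two terms accumulate without any unusual behavior of the noise. Only the third has to be paid for in probability.

\subsection{Probability of overestimation}

\begin{prop}\label{low}\rm
Let $q$ be a penalty with $J_{r+1}(q)=\infty$. There are $c_0>0$ and a choice of $(z_s,h_s)$ such that
$I_s\ge c_0\mu_s$ for all $s$ on every path, and $T_s>q_s$ infinitely often with probability one.
\end{prop}
Proof: If $r=0$, the series does not involve $\kappa$, and it suffices to treat $\kappa_n\equiv1$.

\medskip\noindent{\it Step 1. Targets and starting times.}
We will try to exceed a level $x_j\ge q_{2^j}$ in round $2^j$. Write $\omega_j:=\omega_{r+1}(2^j,x_j)$.
First set $x_j:=\max(q_{2^j},\log j)$. Then $\sum\omega_j=\infty$. Indeed, this follows from (\ref{dyadic}) unless
$q_{2^j}<\log j$ infinitely often, and for each such $j$ the first $j$ terms are all at least $j^{-1/2}$.

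Next, whenever $\omega_j>1$, raise $x_j$ until $\omega_j=1$. Discard the indices with $\omega_j<j^{-2}$.
The sum still diverges. We also discard finitely many indices whenever an estimate requires $j$ to be large. From
\begin{equation}\label{x}
x_j-(r+1)\log x_j=2\log(1/\omega_j)+r\log\kappa_{2^j}\ ,
\end{equation}
we obtain
\begin{equation}\label{g}
g_j/2\le x_j\le C_1g_j\ ,\qquad\mbox{where }g_j:=\log(j\kappa_{2^j})\ ,\quad C_1:=8+2r\ .
\end{equation}
Let $s_j:=\lceil\mu_{2^j}/g_j\rceil$. Since $g_{j+1}/g_j\to1$, we have $\liminf s_{j+1}/s_j\ge2^a$.
Put $R:=6(r+2)$. By keeping one residue class of indices modulo a large integer, we arrange that successive starting
times $s_j$ have ratio at least $R^2$, and that still $\sum\omega_j=\infty$. From now on $j$ runs over the retained indices.

\medskip\noindent{\it Step 2. The design.}
The constants $A\ge30$, $C_0>1$, and $c_0\le1$ are fixed in Step 4. Outside the attempts described below, we play
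$z_s=0$, $h_s=1$. Attempt $j$ starts after round $s_j$ if no earlier attempt is running and
\begin{equation}\label{ready}
I_{s_j}\ge s_j/2\ ,\quad|\bar z_{s_j}|\le1/2\ ,\quad U_{s_j}\le4\ ,\quad A\le\beta_{s_j}\sqrt{s_j}\le10A\ .
\end{equation}
Within the attempt, abbreviate $s_0=s_j$, $n=2^j$, $x=x_j$, $g=g_j$, $\omega=\omega_j$, and $b=\beta_{s_0}$.
With $\Lambda(\beta):=\log Ee^{\beta\eta_1}$, put
$$K_s:=\prod_{s_0<t\le s}\exp[h_t\{\beta_{t-1}\eta_t-\Lambda(\beta_{t-1})\}]\ .$$
The attempt prescribes the dose (\ref{dose}). It prescribes $h_s=1$ (probing) until $K$ has reached $C_0/\omega$, and
$h_s=0$ (resting) afterwards. It is abandoned just before round $s$ if
\begin{enumerate}
\item[(a)] $|\beta_{s-1}-b|>b/2$; or
\item[(b)] the prescribed dose has $|z_s|>1$; or
\item[(c)] it is resting and $I_{s-1}<c_0\mu_s$.
\end{enumerate}
We freeze $K$ upon abandonment. Otherwise the attempt ends after round $n$, and it {\it succeeds} if $T_n>x$.

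In every round, either $\Delta I_s\ge1$ or $I_{s-1}\ge c_0\mu_s$. By (\ref{mu}) and induction,
$I_s\ge c_0\mu_s$ on every path.

\medskip\noindent{\it Step 3. A change of measure.}
Condition on a past at which attempt $j$ starts. All estimates in Steps 3 and 4 are uniform in this past as
$j\to\infty$. Note that $1/s_0\le b\le n^{-a/3}$ for large $j$.

The process $K$ is a positive martingale. Let $\tilde P$ have density $K_n$. Under $\tilde P$, the $\xi_s$ remain i.i.d.\ with
the same law, and $\eta_s$ is conditionally independent of $\xi_s$. In a probing round, $\eta_s$ has conditional mean
$\Lambda'(\beta_{s-1})=\beta_{s-1}+O(b^2)$, variance $1+O(b)$, and bounded exponential moments.
Hence, in each round played in the attempt,
$$\tilde E[D_s|\F_{s-1}]=O(b^2)h_s\ ,\quad\tilde E[D_s^2|\F_{s-1}]=(1+O(b))\Delta I_s\ ,\quad
\tilde E[D_s^4|\F_{s-1}]\le C\Delta I_s\ .$$
The sequence $I_s$ is predictable. With sums over $s_0<t\le s$, it satisfies
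$$\sum\frac{\Delta I_t}{I_t^2}\le\frac2{s_0}\ ,\qquad
\sum\frac{\Delta I_t}{I_t}=\log\frac{I_s}{I_{s_0}}+O(1/s_0)=O(\log n)\ .$$
Let $\cal G$ be the event that, in all rounds $s$ played in the attempt,
\begin{gather}
|\beta_s-b|\le b/2\ ,\qquad|\beta_{s-1}\eta_s|\le1\ ,\label{G1}\\
\sum_{s_0<t\le s}\Big(\frac{|\xi_t|^2}t+\frac{D_t^2}{I_t}\Big)\ge r\log\frac s{s_0}+\log\frac{I_s}{I_{s_0}}-1\ ,\label{G2}
\end{gather}
and that
\begin{equation}\label{G3}
U_n\le B\ ,\qquad U_s\le B+\frac r2\log\frac s{s_0}\quad(s_0\le s\le n)\ .
\end{equation}
We show that $\tilde P({\cal G})\ge1/2$ for a constant $B$ depending only on the law of $\xi_1$.

By Proposition \ref{id}, $\beta_s-b$ is the sum of a drift $O(b^2\log n)=o(b)$ and a martingale of variance at most
$4/s_0$. By Doob's inequality, the first condition in (\ref{G1}) fails with probability at most
$64/(b^2s_0)\le64/A^2<0.1$. The second fails with probability at most $Cne^{-1/(Cb)}=o(1)$.

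The compensator of the sum in (\ref{G2}) is $r\log(s/s_0)+\log(I_s/I_{s_0})+o(1)$, and its martingale part has
variance $O(1/s_0)$. Thus (\ref{G2}) fails with probability $o(1)$.

If $r=0$, then $U_s=0$. If $r\ge1$, Doob's fourth moment inequality and $U_{s_0}\le4$ give
$\tilde E\max_{2^is_0\le s\le2^{i+1}s_0}U_s^2\le C$ for all $i\ge0$. Hence (\ref{G3}) fails with probability at most
$C\sum_{i\ge0}(B+i/3)^{-2}$, which is less than $0.1$ for large $B$.

\medskip\noindent{\it Step 4. The attempt succeeds on $\cal G$.}
Rule (a) is excluded by (\ref{G1}). By (\ref{G3}), the prescribed dose satisfies
$$|w_s|\le\frac{2\sqrt{s_0}}A\sqrt{\frac{U_{s-1}}{s-1}}\le\frac{C_2}A\Big(\frac{s_0}s\Big)^{1/3}\ ,$$
where $C_2$ depends only on $B$ and $r$. Since $\Delta\bar z_s=w_s/s$, we get $|z_s|\le1/2+4C_2/A$.
Fix $A\ge\max(30,8C_2)$ with $A^2>16C_1$. This excludes rule (b).

By (\ref{G1}) and (\ref{ready}),
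\begin{equation}\label{TI}
T_s\ge b^2I_s/4\ge1\ ,\qquad I_s\ge s_0T_s/(225A^2)\ .
\end{equation}
As $2\Lambda(\beta)=\beta^2+O(|\beta|^3)$, the sum of the last terms in Proposition \ref{id} differs from $2\log K_s$ by
$O(b^3I_s)=O(bT_s)$. Therefore, once $K_s\ge C_0/\omega$, Proposition \ref{id} and (\ref{G2}) give
\begin{equation}\label{key}
(1+Cb)T_s\ge2\log\frac{C_0}\omega+r\log\frac s{s_0}+\log\frac{I_s}{I_{s_0}}-U_s-1\ .
\end{equation}
Fix $C_0$ with $2\log C_0>B+2+r\log(2C_1)+\log(450A^2)$, and put
$$\Theta_s:=1+\log(1/\omega)+r\log(s/s_0)\ .$$
By (\ref{G3}) and (\ref{key}), $T_s\ge\Theta_s/4$, so $I_s\ge s_0\Theta_s/(900A^2)$.
On the other hand, (\ref{x}), (\ref{g}), and $\kappa_n\le n/s_0$ give
$g\le8\log(1/\omega)+4r\log(n/s_0)$. Using (\ref{mu}) and $(s/n)^a\log(n/s)\le1/a$, we find
$$\mu_{s+1}\le2\mu_s\le2s_0g\,(s/n)^a\le(16+8r/a)\,s_0\Theta_s\ .$$
Thus the choice $1/c_0:=900A^2(16+8r/a)$ excludes rule (c), and the attempt reaches round $n$.

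For large $j$ we have $n/s_0\ge\kappa_ng/2\ge\kappa_nx/(2C_1)$. If $K_n<C_0/\omega$, all rounds were probing.
Then $I_n\ge n/2$, and
$$T_n\ge A^2n/(8s_0)\ge A^2x/(16C_1)>x\ .$$
If $K_n\ge C_0/\omega$, suppose that $T_n\le x$. Then $CbT_n\le1$ for large $j$, and
$I_n/I_{s_0}\ge T_n/(450A^2)$ by (\ref{TI}). Substituting these bounds, $U_n\le B$, and (\ref{x}) in (\ref{key}), we obtain
\begin{align*}
T_n-\log T_n&\ge x-\log x+2\log C_0-B-2-r\log(2C_1)-\log(450A^2)\\
&>x-\log x\ .
\end{align*}
This is impossible for $1\le T_n\le x$. So the attempt succeeds in both cases.

By (\ref{G1}) and $\Lambda\ge0$, we have $K_n\le eC_0/\omega$ on $\cal G$. Returning to $P$, we conclude that whenever
attempt $j$ starts,
\begin{equation}\label{two}
P(\mbox{it succeeds}\,|\F_{s_j})\ge\frac{\omega_j}{2eC_0}\ ,\qquad P(\mbox{it ever rests}\,|\F_{s_j})\le\omega_j\ .
\end{equation}
The second bound is Ville's inequality for $K$.

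\medskip\noindent{\it Step 5. Enough attempts start.}
Let $u:=\lfloor s_j/R\rfloor$, and let $E_j$ be the event
\begin{gather}
\Big|\sum_{t\le u}z_t^T\xi_t\Big|+\Big|\sum_{t\le u}h_t\eta_t\Big|+\Big|\sum_{t\le u}\xi_t\Big|\le\sqrt{s_j}\ ,\label{E1}\\
\Big|\sum_{u<t\le s_j}\xi_t\Big|\le\sqrt{s_j}\ ,\qquad3A\sqrt{s_j}\le\sum_{u<t\le s_j}\eta_t\le4A\sqrt{s_j}\ .\label{E2}
\end{gather}
Given $\F_{t_0}$ for a fixed $t_0$, Chebyshev's inequality shows that (\ref{E1}) fails with probability at most
$3(r+2)/R+o(1)=1/2+o(1)$. The event (\ref{E2}) is independent of $\F_u$, and its probability has a limit $2\delta>0$
by the central limit theorem. Hence
$$\liminf_jP(E_j\cap F)\ge\delta P(F)$$
for $F\in\bigcup_t\F_t$, and by approximation for every $F\in\F_\infty$. For
$F=\{\sum\omega_j1_{E_j}\le M\}$ we have $\sum\omega_jP(E_j\cap F)\le M$, which forces $P(F)=0$. Therefore
\begin{equation}\label{many}
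\sum\omega_j1_{E_j}=\infty\quad\mbox{almost surely.}
\end{equation}

Every earlier attempt started by round $s_j/R^2\le u$. If one of them is probing in round $u+1$, then
$\beta_u\ge AR/(2\sqrt{s_j})$ and $I_u\ge u/2\ge s_j/(4R)$. This gives $N_u\ge A\sqrt{s_j}/8$, contrary to (\ref{E1}).
So on $E_j$, unless an earlier attempt is resting in round $u+1$, we play $z_t=0$, $h_t=1$ for $u<t\le s_j$. In that case,
$$s_j/2\le I_{s_j}\le2s_j\ ,\quad|\bar z_{s_j}|\le1/R\ ,\quad U_{s_j}\le4\ ,\quad2A\le N_{s_j}/\sqrt{s_j}\le5A\ ,$$
so (\ref{ready}) holds and attempt $j$ starts.

Let $\Sigma$ be the sum of $\omega_j$ over the attempts that start. These attempts are disjoint in time, so
L\'evy's conditional Borel-Cantelli lemma applies to them in succession. Almost surely on $\{\Sigma<\infty\}$, only
finitely many of them rest, by (\ref{two}). Then $E_j$ eventually implies that attempt $j$ starts, and (\ref{many}) gives
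$\Sigma=\infty$. Thus $\Sigma=\infty$ almost surely. By (\ref{two}) and the same lemma, infinitely many attempts succeed.
\QED

\subsection{Realization in the regression model}

Let only the first row of $X_t$ be nonzero. This reduces the model to a scalar exponential family, whose cumulant
function we again call $\psi$. Choose a set $\Gamma$ of $r$ variables and a variable $i_0\notin\Gamma\cup\pi_*$.
Let $e_i$ be the unit row vectors and $v_i:=\psi''(\alpha_i)$. Round $s$ consists of $m$ observations, with regressors
$$e_i+v_i^{-1/2}z_{s,i}\,e_{i_0}\quad(i\in\Gamma)\ ,\qquad v_{i_0}^{-1/2}h_s\,e_{i_0}\ ,\qquad
e_i\quad(i\notin\Gamma\cup\{i_0\})\ .$$
Since $\alpha_{i_0}=0$, the law of the responses does not depend on $(z_s,h_s)$. We standardize the responses of the
first two kinds and use them as $\xi_s$ and $\eta_s$. Completing squares gives
$$\|\theta\|^2_{V_{ms}}=s\sum_{i\in\Gamma}(v_i^{1/2}\theta_i+\bar z_{s,i}\theta_{i_0})^2+I_s\theta_{i_0}^2
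+s\sum_{i\notin\Gamma\cup\{i_0\}}v_i\theta_i^2\ .$$
So the rule obtained from Proposition \ref{low} is $\kappa$-bounded. In the coordinates appearing in these squares, the
score has components $s\bar\xi_s$ on $\Gamma$ and $N_s$ at $i_0$. Hence, for $\pi=\pi_*\cup\Gamma\cup\{i_0\}$,
\begin{equation}\label{real}
Q_{ms}(\pi)-Q_{ms}(\pi_*)\ge Q_{ms}(\pi)-Q_{ms}(\pi\setminus\{i_0\})=T_s\ .
\end{equation}
The rule uses $\alpha_i$ only for $i\in\Gamma$, together with the fact that $\alpha_{i_0}=0$.

\section{Proof of the Hannan-Quinn Proposition for Adaptive Regression}

\begin{teiri}\rm
Fix $\psi$, $\kappa$, a penalty $d$, and $\alpha$ with $1\le p<m$.
\begin{enumerate}
\item If $J_{p+1}(d)<\infty$, the criterion is strongly consistent for every $\kappa$-regular process.
\item If $J_{p+1}(d)=\infty$, there is a $\kappa$-bounded sampling rule under which, with probability one, the criterion
selects a wrong model infinitely often.
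\end{enumerate}
\end{teiri}
Proof: For statement 1, by Proposition \ref{quad} we need only consider $\pi\supset\pi_*$ with $|\pi|=p+k$, $k\ge1$.
Since $p\ge1$,
$$\omega_{p+k}(n,kd_n)=C\,\omega_{p+1}(n,d_n)\,(\kappa_nd_ne^{-d_n})^{(k-1)/2}\le C\,\omega_{p+1}(n,d_n)^k\ .$$
The sequence $\omega_{p+1}(n,d_n)$ is bounded, so $J_{p+k}(kd)<\infty$. Proposition \ref{score} gives
$Q_n(\pi)-kd_n\to-\infty$. By (\ref{lr}), $\pi$ eventually loses to $\pi_*$.

For statement 2, take $\Gamma=\pi_*$ in Section 4.3 and $q_s=d_{ms}+1$ in Proposition \ref{low}.
By (\ref{real}) and (\ref{lr}), the model $\pi_*\cup\{i_0\}$ beats $\pi_*$ infinitely often.
\QED

Evaluating the series gives the following table. Here $\gamma>0$, with $\gamma<1$ in the last two rows, and the
sequences are specified for large $n$, with $\kappa_n$ up to a bounded factor.
\begin{center}
\begin{tabular}{c|c|c}
\hline
$\kappa_n$&$d_n$&consistent for all designs iff\\
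\hline
any&$c\,(2\log\log n+p\log\kappa_n)$&$c>1$\\
$1$&$2\log\log n+c\log\log\log n$&$c>p+3$\\
$(\log n)^\gamma$&$2c\log\log n$ (Hannan-Quinn)&$c>1+p\gamma/2$\\
$n^\gamma$&$p\gamma\log n+c\log\log n$&$c>p+3$\\
$n^\gamma$&$\log n$ (BIC)&$p\gamma<1$\\
\hline
\end{tabular}
\end{center}

The proof of statement 1 applies unchanged to any finite family of linear subspaces in which the members containing
$\alpha$ have a smallest element. This covers nested orders in AR and partitions of a finite input space in classification.

The rule in statement 2 was built from $\alpha$. For normal responses, one rule fails on a whole dense $G_\delta$ set of
parameters with support $\pi_*$. To see this, note that the proof of Proposition \ref{low} allows any finite initial
segment of play with $I_s\ge c_0\mu_s$, and that $c_0$ and $v_i$ do not depend on $\alpha$ in this case.
Take a dense sequence $\{\alpha^{(i)}\}$. In the $i$th block of rounds, follow the rule for $\alpha^{(i)}$.
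Make the block so long that, under $\alpha^{(i)}$, it contains an error with probability greater than $1-1/i$.
By continuity, the same holds on an open neighborhood $O_i$ of $\alpha^{(i)}$. At every point of the dense $G_\delta$ set
$\bigcap_k\bigcup_{i\ge k}O_i$, errors occur infinitely often with probability one.

If a Lebesgue null set of parameters may be ignored, the answer changes. It then depends on the number of irrelevant variables.

\begin{teiri}\rm
Fix $\psi$, $\kappa$, a penalty $d$, and $\pi_*$ with $0\le p<m$.
\begin{enumerate}
\item Suppose $J_k(kd)<\infty$ for $k=1,\cdots,m-p$. Under each sampling rule, the criterion is strongly consistent at
Lebesgue almost every $\alpha$ with support $\pi_*$ at which the process is $\kappa$-regular. (For $p=0$, this means at $\alpha=0$.)
\item Otherwise, there is one $\kappa$-bounded sampling rule under which, for every $\alpha$ with support $\pi_*$, the
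criterion selects a wrong model infinitely often with probability one.
\end{enumerate}
\end{teiri}
Proof: Fix $\pi\supset\pi_*$ with $|\pi|=p+k$, and write its parameters as $(\theta,u)\in\R^p\times\R^k$.
Draw the relevant coefficients of $\alpha$ from the standard normal density $\phi$. Under the resulting joint law, the likelihood ratios
$$M_n(u):=\int e^{L_n(\theta,u)}\phi(\theta)d\theta\Big/\int e^{L_n(\theta,0)}\phi(\theta)d\theta$$
are martingales in the filtration of the observations. Partition $Z_n(\pi)$ into $Z^1,Z^2$ and $V_n(\pi)$ into blocks
$V_{11},V_{12},V_{21},V_{22}$. Put
$$Y_n:=Z^2-V_{21}V_{11}^{-1}Z^1\ ,\qquad W_n:=V_{22}-V_{21}V_{11}^{-1}V_{12}\ .$$
Then $Y_n^TW_n^{-1}Y_n=Q_n(\pi)-Q_n(\pi_*)$. The eigenvalues of $W_n$ lie between the extreme eigenvalues of $V_n$,
because $W_n^{-1}$ is a principal block of $V_n(\pi)^{-1}$.

We verify (\ref{dom}) at each $\alpha$ where the process is $\kappa$-regular. At the displacement $(v,u)$ from $\alpha$,
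the quadratic in (\ref{in}) equals
$$\frac12Q_n(\pi_*)+u^TY_n-\frac12\|u\|^2_{W_n}-\frac12\|v-v(u)\|^2_{V_{11}}\ ,\qquad v(u):=V_{11}^{-1}(Z^1-V_{12}u)\ .$$
Put $\Phi_n:=\exp\{L_n(\alpha)+Q_n(\pi_*)/2\}(\det V_{11})^{-1/2}$. By (\ref{in}) and (\ref{out}), the denominator of
$M_n(u)$ is at most
$$C\Phi_n+\exp\{L_n(\alpha)-n^{a/10}/4\}\le C\Phi_n\ ,$$
since $\det V_{11}=O(n^p)$. If $\|u\|_{W_n}\le\log n$ and $\|v-v(u)\|_{V_{11}}\le1$, then
$$\|(v,u)\|^2_{V_n(\pi)}\le(\log n)^2+(1+Q_n(\pi_*)^{1/2})^2\ .$$
These points lie in ${\cal E}_n$ and tend to zero uniformly. Integrating over these $v$ alone, we see that the numerator
is at least $C^{-1}\Phi_n\exp(u^TY_n-\|u\|^2_{W_n}/2)$. This proves (\ref{dom}).
Proposition \ref{mix} with $q=kd$, Fubini's theorem, and Proposition \ref{quad} now give statement 1.

For statement 2, choose $k$ with $J_k(kd)=\infty$. In Section 4.3, let $\Gamma$ consist of $k-1$ irrelevant variables,
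and use $q_s=kd_{ms}+1$. The rule does not involve the nonzero coefficients. By (\ref{real}) and (\ref{lr}), a model with
$k$ extra variables beats $\pi_*$ infinitely often.
\QED

For $\kappa_n=n^\gamma$ and $d_n=c\log n$, the condition of Theorem 2 reads
$$c>\gamma\Big(1-\frac1{m-p}\Big)\ .$$
BIC always satisfies it, and no $c<1$ satisfies it for all $\gamma<1$ and $m$. If $\gamma>0$ and two variables are irrelevant,
a single rule makes a given Hannan-Quinn criterion fail at every parameter with support $\pi_*$.

Finally, the correction to the Hannan-Quinn rate can be read from the data. Let $\hat V_n:=-L_n''(\hat\alpha_n)$,
where $\hat\alpha_n$ maximizes $L_n$ over $\R^m$.

\begin{teiri}\rm
For $c>1$, the criterion with
$$d_n=c\,\{2\log\log n+(m-1)\log\cond\hat V_n\}$$
is strongly consistent for every $\alpha$ and every process that is $\kappa$-regular for some $\kappa$.
If $\kappa$ is bounded, then $d_n=2c\log\log n+O(1)$ with probability one.
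\end{teiri}
Proof: By Proposition \ref{quad}, for large $n$ the maximizer exists and $\hat\alpha_n-\alpha\in{\cal E}_n$.
By (\ref{sc}), $\log\cond\hat V_n=\log\cond V_n+o(1)$. This gives the last assertion and $d_n=O(\log n)$.
Statement 2 of Proposition \ref{score}, with a constant between $1$ and $c$, gives $Q_n-d_n\to-\infty$.
Proposition \ref{quad} completes the proof.
\QED

\section{Conclusion}

One series decides strong consistency over a class that contains linear regression, auto regression, classification,
and experiments with arbitrary feedback. The minimum rate is $2\log\log n+p\log\kappa_n$. Its first term counts the
scales of the information matrix, and its second term counts the shapes that feedback can give that matrix.
The second term is negligible in the three classical problems.

The same arguments give an exact form of the self-normalized law of the iterated logarithm in this class:
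$Z_n^TV_n^{-1}Z_n\le q_n$ eventually, with probability one for all $\kappa$-regular processes, if and only if
$J_m(q)<\infty$. This follows from Proposition \ref{score}, and from Section 4 with $\alpha=0$ and $r=m-1$.

Our tests concern the worst design in a class, and a particular design may tolerate a smaller penalty.
We have also assumed fixed $m$, more than two moments, and a smallest eigenvalue that grows at least as a power of $n$.
Finding the exact tests without these assumptions remains open.

\section*{References}
\begin{description}\small
\item Chen, F., Qian, J., Rakhlin, A., Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
\item de la Pe\~na, V. H., Klass, M. J., Lai, T. L. (2009). Theory and applications of multivariate self-normalized processes. {\it Stochastic Process. Appl.} 119.
\item Erd\H{o}s, P. (1942). On the law of the iterated logarithm. {\it Ann. of Math.} 43.
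\item Hannan, E. J., Quinn, B. G. (1979). The determination of the order of an autoregression. {\it J. Roy. Statist. Soc. B} 41.
\item Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\item Lai, T. L., Robbins, H. (1982). Iterated least squares in multiperiod control. {\it Adv. in Appl. Math.} 3.
\item Lai, T. L., Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\it Ann. Statist.} 10.
\item Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. {\it Proc. COLT}.
\item Nielsen, B. (2006). Order determination in general vector autoregressions. arXiv:math/0702779.
\item Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. {\it J. Multivariate Anal.} 27.
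\item P\"otscher, B. M. (1989). Model selection under nonstationarity: autoregressive models and stochastic linear regression models. {\it Ann. Statist.} 17.
\item Robbins, H., Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. {\it Ann. Math. Statist.} 41.
\item Sin, C.-Y., White, H. (1996). Information criteria for selecting possibly misspecified parametric models. {\it J. Econometrics} 71.
\item Sternby, J. (1977). On consistency for the method of least squares using martingale theory. {\it IEEE Trans. Automat. Control} 22.
\item Suzuki, J. (2006). On strong consistency of model selection in classification. {\it IEEE Trans. Inform. Theory} 52.
\item Suzuki, J. (2010). The Hannan-Quinn proposition for linear regression. arXiv:1012.4276.
\item Wei, C. Z. (1992). On predictive least squares principles. {\it Ann. Statist.} 20.
\item Whitehouse, J., Wu, Z. S., Ramdas, A. (2023). Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100.
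\end{description}

\end{document}
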